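# Optimal Rate Exponents for Discrete Generalized Linear Models With Errors in Variables

Claude

*Autonomous unpublished manuscript*

Suppose that a response with values $0,\dots,K-1$ follows a canonical generalized linear model whose linear predictor is a polynomial of exact degree $d$ in $X$. The covariate $X$ is measured with an error of known distribution. Its density is unknown, but is bounded and confined to a known compact interval. This article determines how well the regression coefficients can be estimated. For additive normal errors and $d\ge2$, the minimax rate is $n^{-K/(2K+d-2)+o(1)}$, so the exponent depends on the number of values that the response can take. For multiplicative lognormal errors, the rate is $\exp\{-(K+o(1))\log n\,\log\log\log n/\log\log n\}$. In that case no algebraic rate is attainable, even in ordinary logistic regression. Multiplicative gamma errors permit the rate $n^{-1/2}$. A Poisson response permits $n^{-1/2+o(1)}$ for every additive or positive multiplicative error whose moments grow no faster than those of a lognormal. If the known interval is replaced by a normal tail bound, no algebraic rate is attainable for normal errors, finite $K$, and $d\ge3$.

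KEY WORDS: Deconvolution; Hermite–Padé approximation; Logistic regression; Minimax risk; Multiplicative error.

## 1. INTRODUCTION

Suppose that a discrete response $D$ depends on a predictor $X$ through a parameter $\theta$, and that in place of $X$ we record $Y=X+Z$ or $Y=XZ$. The error $Z$ is independent of $(X,D)$ and has a known distribution. The density $f$ of $X$ is unknown. Given $n$ independent copies of $(Y,D)$, how accurately can $\theta$ be estimated?

This problem was one motive for the work of Carroll and Hall (1988). Likelihood methods, such as those of Carroll, Spiegelman, Lan, Bailey, and Abbott (1984) and Schafer (1987), require a model for $f$. Carroll and Hall showed that under normal errors the data determine $f$ only at a logarithmic rate (see also Fan 1991). They noted that multiplicative gamma and lognormal errors also give very slow rates, and they reported Spiegelman's conjecture that confining $X$ to a known interval might help greatly. But $f$ is a nuisance parameter in regression, and their theorems do not say how much of the difficulty passes to $\theta$.

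Sometimes none of it does. For canonical models that are linear in $X$, with additive normal errors, the conditional scores of Stefanski and Carroll (1987) eliminate $f$. Tsiatis and Ma (2004) proposed estimating equations for general models. Their root-$n$ theory presupposes a nondegenerate solution of an integral equation. For nonlinear regression with additive response noise, Taupin (2001) and Butucea and Taupin (2008) gave upper bounds that can be slower than $n^{-1/2}$, and the latter authors asked whether root-$n$ estimation is always possible. Chen, Gu, and Kwon (2025) gave slow lower bounds for the least squares coefficient on a nonanalytic function of a latent variable, without a parametric model for the response. We know of no published matching bounds, slower than $n^{-1/2}$, for the coefficients of a correctly specified generalized linear model.

We obtain such bounds for canonical models with $K$ response values and a polynomial predictor of exact degree $d$. When $f$ is bounded and supported on a known compact interval, the minimax rates are as follows.

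| Error | $K<\infty$ (e.g., binomial) | Poisson response |
|---|---|---|
| Additive normal, $d\ge2$ | $n^{-K/(2K+d-2)+o(1)}$ | $n^{-1/2+o(1)}$ |
| Multiplicative lognormal, $d\ge1$ | $n^{-\{K+o(1)\}\log\log\log n/\log\log n}$ | $n^{-1/2+o(1)}$ |
| Multiplicative gamma, $d\ge1$ | $n^{-1/2}$ | $n^{-1/2}$ |

Thus the analog of the Butucea–Taupin question for generalized linear models has a negative answer. Gamma and lognormal errors, which both make $f$ very hard to estimate, lie at opposite extremes for a logistic slope. The smoothness of $f$ does not enter the table.

The proofs rest on estimating functions that are almost unbiased for every $f$. These correspond to linear forms in $K$ exponentials, with polynomial coefficients, that almost vanish on an interval. Such forms go back to Hermite, and the use of a determinant to limit their smallness comes from transcendental number theory (Mahler 1932; Siegel 1949). We also use the duality between two-point bounds and linear estimators (Donoho and Liu 1991; Polyanskiy and Wu 2019), and moment methods based on Hermite polynomials (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011; Wu and Yang 2020).

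Section 2 treats normal errors, and Section 3 treats other errors and unbounded counts. Proofs are in the Appendix.

## 2. REGRESSION WHEN ERRORS ARE NORMAL

Let $2\le K\le\infty$, and let $c_j>0$ $(0\le j<K)$ be known. The model is
$$P(D=j\mid X=x)=\pi_j\{p_\theta(x)\},\qquad \pi_j(\eta)=c_je^{j\eta}/\Lambda(\eta),\tag{2.1}$$
where $\Lambda(\eta)=\sum_jc_je^{j\eta}$ and $p_\theta(x)=\theta_0+\cdots+\theta_dx^d$, $d\ge1$. Logistic regression has $K=2$, and binomial regression with $m$ trials has $K=m+1$.

The parameter lies in a known compact set $\Theta\subset\mathbb R^{d+1}$ with nonempty interior, on which $\theta_d\ne0$. Let $J$ be a known nondegenerate compact interval, contained in $(0,\infty)$ when errors are multiplicative. If $K=\infty$, assume that $\Lambda$ is finite on an open interval containing all $p_\theta(x)$ with $\theta\in\Theta$ and $x\in J$.

As in Carroll and Hall (1988), $C_k(B)$ consists of the $k$-times differentiable densities for which $f$ and $|f^{(k)}|$ are bounded by $B$. Let $C_k(B,J)$ be the subclass vanishing outside $J$, and put
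$$R_n=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ f\in C_k(B,J)}E_{\theta,f}|\hat\theta-\theta| .$$
Throughout, $k\ge1$ is arbitrary and $B$ exceeds a constant depending only on $k$ and $J$.

*Theorem 1.* Let $Y=X+Z$ with $Z$ normal $N(0,\sigma^2)$, $\sigma>0$. If $K<\infty$ and $d\ge2$, then
$$R_n\ge n^{-K/(2K+d-2)-o(1)}.$$

The bound is attained by matching moments. Let $U$ be the increasing affine function of $X$ that maps $J$ onto $[-1,1]$. There are scaled Hermite polynomials $H_l$ with $E\{H_l(Y)\mid X\}=U^l$. For $0\le j<K$ and $l\ge0$, put
$$\mu_{jl}(\theta,f)=E_{\theta,f}\{U^l1(D=j)\},\qquad \hat\mu_{jl}=n^{-1}\sum_{i=1}^nH_l(Y_i)1(D_i=j),$$
$$s_l^2=2^l\sup_{x\in J}E\{H_l(Y)^2\mid X=x\},\qquad |\mu|_*^2=\sum_{j,l}\mu_{jl}^2/s_l^2 .$$
Choose $(\hat\theta,\hat f)$ to minimize
$$|\hat\mu-\mu(\theta,f)|_*\tag{2.2}$$
to within $n^{-1/2}$, over $\theta\in\Theta$ and all densities $f\le B$ on $J$. Searching a countable dense set of moment arrays makes the choice measurable. No bandwidth is needed.

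*Theorem 2.* Under the assumptions of Theorem 1, this estimator satisfies
$$E_{\theta,f}|\hat\theta-\theta|\le n^{-K/(2K+d-2)+o(1)}$$
uniformly over $\theta\in\Theta$ and all densities $f\le B$ on $J$.

In cubic logistic regression the exponent is $2/5$. With two conditionally independent trials per subject it is $3/7$, and with three it is $4/9$. Replicating the response therefore improves the exponent, although $X$ is still measured only once.

A heuristic count explains the formula. Choosing $K$ polynomials of degree $N$ cancels about $KN$ Taylor coefficients of the bias of an estimating function. This leaves a bias of about $N^{-KN/d}$ and a standard deviation of about $n^{-1/2}N^{N/2-N/d}$. Equating the two gives the stated rate. The proofs must show that this cancellation preserves the sensitivity to $\theta$, and that no other procedure does better.

The known interval is essential.

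*Theorem 3.* Let errors be additive and normal, and let $K<\infty$ and $d\ge3$. In the definition of $R_n$, replace $C_k(B,J)$ by $\{f\in C_k(B):f(x)\le Be^{-x^2}\text{ for all }x\}$, with $B$ sufficiently large. Then, for some $C$ and all large $n$,
$$R_n\ge\exp(-C\log n/\log\log n).$$

For the distribution of $X$ itself, a known interval still leaves a logarithmic rate (Wu and Yang 2020). For the coefficients in Theorems 2 and 3, it decides whether an algebraic rate exists. In this sense Spiegelman's conjecture holds for the regression parameter.

## 3. REGRESSION FOR OTHER ERRORS

Consider first multiplicative lognormal errors. Define the estimator by (2.2), with $U$ now the increasing affine function of $\log X$ that maps $J$ onto $[-1,1]$, and with $H_l$ a Hermite polynomial in $\log Y$.

*Theorem 4.* Let $Y=XZ$ with $\log Z$ normal $N(0,\sigma^2)$, $\sigma>0$. If $K<\infty$ and $d\ge1$, then
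$$\log(1/R_n)\sim K\,\frac{\log n\,\log\log\log n}{\log\log n}.$$
The same relation holds for the maximum risk of the estimator (2.2) over $\theta\in\Theta$ and all densities $f\le B$ on $J$.

In particular, $n^aR_n\to\infty$ for every $a>0$. This holds for linear logistic regression, however small the fixed variance $\sigma^2$ may be.

For the next two theorems take $U=X$ in (2.2), and let $H_l$ be the polynomial of degree $l$ with $E\{H_l(Y)\mid X\}=X^l$. For multiplicative errors, $H_l(y)=y^l/EZ^l$.

*Theorem 5.* Let $Y=XZ$, where $Z>0$ has finite moments satisfying $EZ^{2l}\le C^l(EZ^l)^2$ for some $C$ and all $l\ge1$. Then, for $2\le K\le\infty$ and $d\ge1$, $R_n$ is of exact order $n^{-1/2}$, and the estimator (2.2) attains this order.

Gamma, Weibull, and bounded errors satisfy the condition. Theorem 5 is elementary and is included for comparison. Its proof combines unbiased estimation of power series (Stefanski 1989), a reweighted logistic score (Huang and Wang 2001), and the moment correction for multiplicative errors (Iturria, Carroll, and Firth 1999).

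When the response has infinitely many values, the obstruction in Theorems 1 and 4 almost disappears.

*Theorem 6.* Let $K=\infty$ and $d\ge1$. Let $Y=X+Z$, or let $Y=XZ$ with $Z>0$. Suppose that $c_j\ge C^{-j^2}$ and $E|Z|^j\le C^{j^2}$ for some $C$ and all $j\ge1$. Then there are constants $c',C'>0$ such that, for large $n$,
$$c'n^{-1/2}\le R_n\le n^{-1/2}\exp(C'\log n/\log\log n).$$
The estimator (2.2) satisfies the upper bound.

This covers Poisson and canonical negative binomial responses, with normal or lognormal errors among others. Nothing is assumed about the smoothness of the error distribution or the zeros of its characteristic function.

## 4. DISCUSSION

The difficulty of deconvolving $f$ is a poor guide to the difficulty of estimating $\theta$. In the models studied here, very slow rates for $f$ coexist with root-$n$, fractional-power, and subalgebraic rates for $\theta$. The lower bounds apply when $\Theta$ is an arbitrarily small fixed ball. They show that no general method can be uniformly root-$n$ consistent for cubic logistic regression with normal errors, or for linear logistic regression with lognormal errors.

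The results have limits. Theorems 1, 2, and 4 determine only the leading term of $\log R_n$. In particular, they do not decide whether the exact rate $n^{-1/2}$ is attainable for normal errors when $d=2$. The remainders decrease slowly, so Theorem 4 should not be used as a numerical approximation at ordinary sample sizes. We have no upper bound matching Theorem 3, and we make no claim about the computation or limiting distribution of (2.2).

## APPENDIX: PROOFS

Constants $C>1$ and $c>0$ may change from line to line. They may depend on the model, but not on $n$, $N$, $\theta$, or $f$. The integers $n$ and $N$ are always sufficiently large.

The bound $R_n\ge cn^{-1/2}$ holds in every case. Indeed, changing $\theta_0$ by $n^{-1/2}$ produces bounded Kullback–Leibler divergence between samples, even when $X$ is observed. This proves Theorem 1 for $d=2$ and the lower bounds in Theorems 5 and 6.

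### A.1 Preliminaries

In Sections A.1–A.4, $K$ is finite and we are in either the *normal case* (with $d\ge2$) or the *lognormal case*. Write $X=\xi(U)$, where $\xi(u)=\beta_0+\beta_1u$ or $\xi(u)=\beta_0e^{\beta_1u}$, respectively, with $\beta_1>0$. For Theorem 3 take $U=X$.

After transforming $Y$, we observe $U$ plus a normal error, whose variance we again call $\sigma^2$. We let $f$ denote the density of $U$. Bounded densities of $X$ give bounded densities of $U$. Conversely, densities of $U$ that vanish outside $[-1,1]$ and have uniformly bounded derivatives through order $k$ give members of $C_k(B,J)$ for large $B$.

Put $q=p_\theta\circ\xi$, and define
$$r=r_N=N^{1/d}\ \ \text{(normal case)},\qquad r=r_N=\frac{\log N}{10d\beta_1}\ \ \text{(lognormal case)}.$$
Then
$$|q(z)|\le CN\quad(|z|\le10r),\qquad |q^{(i)}(z)|\le C^N\quad(|z|\le N,\ i<K).\tag{A.1}$$
For each $A>1$ there is $\kappa>1$ such that, on the disc $\Omega=\{|z-\kappa r|\le r\}$ and for large $N$,
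$$r|q'(z)|\ge AN,\qquad |q^{(i)}(z)|\le C|q'(z)|\quad(1\le i<K),\tag{A.2}$$
where $C$ does not depend on $A$. This holds because the leading term of $q'$ dominates on $\Omega$. Thus $|q'|\ge c\{(\kappa-1)r\}^{d-1}$ in the normal case and $|q'|\ge cN^{(\kappa-1)/10}$ in the lognormal case.

For an entire function $g$ and $t\ge1$, let
$$\|g\|_t=\max_{|w|=t}|g\{(w+w^{-1})/2\}|.$$
This is the maximum over a filled ellipse with foci $\pm1$, and $\|g\|_1$ is the maximum over $[-1,1]$. The ellipse lies in $|z|\le t$, and it contains $|z|\le t/3$ when $t\ge2$. We use three standard facts.

1. $\log\|g\|_t$ is nondecreasing and convex in $\log t$ (the three-circles theorem).
2. If $g$ is a polynomial of degree at most $N$, then $t^{-N}\|g\|_t$ is nonincreasing.
3. For $i<K$, $\|g^{(i)}\|_t\le C\|g\|_{2t}$ (Cauchy's estimate).

We also use two polynomial inequalities (Borwein and Erdélyi 1995). Let $g$ have degree at most $m$, and let $I$ be an interval. Markov's inequality is $\sup_I|g'|\le2m^2|I|^{-1}\sup_I|g|$. Remez's inequality gives $\sup_I|g|\le(4|I|/|I_0|)^m\sup_{I_0}|g|$ for measurable $I_0\subset I$. Hence, under any density on $I$ bounded by a given constant,
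$$|g|\ge c^m\sup_I|g|\quad\text{with probability at least }3/4.\tag{A.3}$$

### A.2 A Lower Bound for Exponential Forms

*Lemma 1.* Let $S\subset\{0,\dots,K-1\}$ be nonempty, and let $P_j$ $(j\in S)$ be nonzero polynomials of degree at most $N$. Put
$$G=\sum_{j\in S}P_je^{jq},\qquad \dot G=\sum_{j\in S}jP_je^{jq}.$$
Let $T=N$ or $T=N^{1/2}$, the second choice being excluded in the normal case with $d=2$. Define
$$\nu=\sum_{j\in S}\frac{\log(\|P_j\|_T/\|P_j\|_r)}{\log(T/r)},$$
so that $0\le\nu\le KN$. Then
$$\|G\|_t\ge C^{-N}(t/r)^\nu\max_{j\in S}\|P_j\|_r\qquad(2\le t\le r),\tag{A.4}$$
and, for distinct $i,j\in S$,
$$\|G\|_4\|\dot G\|_4\ge C^{-N}r^{-KN}\|P_i\|_r\|P_j\|_r.\tag{A.5}$$

*Proof.* Put $y_j=P_je^{jq}$ and $\Pi=\prod_{j\in S}\|P_j\|_r$. Let $\mathcal W=\det(y_j^{(m)})_{0\le m<|S|,\,j\in S}$ be the Wronskian, and let $W=\mathcal W\exp(-q\sum_{j\in S}j)$.

The function $W$ is a sum of products, each containing one derivative of each $P_j$ and a bounded number of derivatives of $q$. By (A.1) and facts 2 and 3,
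$$\|W\|_T\le C^N\prod_{j\in S}\|P_j\|_T=C^N(T/r)^\nu\,\Pi.\tag{A.6}$$

We next find a point where $W$ is large. Let $\zeta$ range over the zeros of all the $P_j$, counted with multiplicity. There are at most $KN$ of them. For each $\zeta$, the average of $|z-\zeta|^{-1}$ over $z\in\Omega$ is at most $2/r$.

The function $\log[\{(\kappa+1)r+|\zeta|\}/|z-\zeta|]$ is nonnegative on $\Omega$, and its average is at most $\log\{6(\kappa+1)\}$. For $|\zeta|\le2(\kappa+1)r$ this follows from Jensen's inequality. For larger $|\zeta|$ the ratio is at most 3.

Sum each of these two functions over $\zeta$. Each sum is at most three times its average on at least two-thirds of $\Omega$. Hence there is $z\in\Omega$ with
$$h:=\sum_\zeta|z-\zeta|^{-1}\le6KN/r,\qquad\prod_{j\in S}|P_j(z)|\ge C^{-N}\Pi.$$

At this point $|P_j^{(m)}/P_j|\le h^m\le(6K|q'|/A)^m$. Leibniz's rule and (A.2) give
$$y_j^{(m)}/y_j=(q')^m\{j^m+O(A^{-1})+O(|q'|^{-1})\}\qquad(m<K).$$
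The Vandermonde determinant $\det(j^m)$ is a nonzero integer, and $|q'|\to\infty$ on $\Omega$. Fixing $A$ large enough, we get $|W(z)|\ge\frac12\prod|P_j(z)|$. Therefore
$$\|W\|_{r'}\ge C^{-N}\Pi,\qquad r'=3(\kappa+1)r.\tag{A.7}$$

For $1\le t\le r$ put $\lambda=\log(r'/t)/\log(T/r')$. Since $\log(T/r)\ge\frac16\log N$, we have $\lambda=O(1)$ and $\lambda\log(T/r)=\log(r/t)+O(1)$. By convexity, $\|W\|_t\ge\|W\|_{r'}^{1+\lambda}\|W\|_T^{-\lambda}$. Combining this with (A.6), (A.7), and (A.1),
$$\|\mathcal W\|_t\ge C^{-N}(t/r)^\nu\,\Pi\qquad(1\le t\le r).\tag{A.8}$$

Replacing any one $y_j$ by $G$ leaves $\mathcal W$ unchanged. So fact 3 gives
$$\|\mathcal W\|_{t/2}\le C^N\|G\|_t\,\Pi/\|P_j\|_r\qquad(2\le t\le r),$$
and (A.4) follows from (A.8). Replacing the pair $(y_i,y_j)$ by $(G,\dot G)$ multiplies $\mathcal W$ by $j-i$. Thus
$$\|\mathcal W\|_2\le C^N\|G\|_4\|\dot G\|_4\,\Pi/(\|P_i\|_r\|P_j\|_r),$$
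which gives (A.5). ∎

### A.3 Proofs of Theorems 1 and 3 and the Lower Bound in Theorem 4

Assume $d\ge3$ in the normal case. Put $L=\log n$ and $N=\lceil4L/\log L\rceil$, and fix $\theta$ in the interior of $\Theta$. Take $b=1$ for Theorems 1 and 4, and $b=r$ for Theorem 3. In both cases $b\le N^{1/3}$.

*Lemma 2.* There is $c>0$ with the following property. If $n^{-1}\le\delta\le c$ and $R_n<c\delta$, then there are polynomials $P_0,\dots,P_{K-1}$ of degree at most $N$ such that, with $G=\sum_jP_je^{jq}$,
$$\max_j\sup_{[-b,b]}|P_j|\ge c,\qquad\sup_{[-b,b]}|G|\le C^N\delta,\qquad\max_j\|P_j\|_{\sqrt N}\le C^N(1+\delta\sqrt n).\tag{A.9}$$
The constants do not depend on $\delta$.

*Proof.* Let $f_0$ be the density proportional to $e^{-u^2}(1-u^2/b^2)_+^{k+1}$. Let $\mathcal V$ be the set of real polynomials $v$ with $\int vf_0=0$ and $|v^{(i)}|\le\frac12$ on $[-b,b]$ for $0\le i\le k$. This set is convex and symmetric. For large $B$, all the densities $f_0(1+v)$ are admissible, uniformly in $b\ge1$. Let $\theta^*$ be $\theta$ with $\delta$ added to its intercept.

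Write $\phi$ for the $N(0,\sigma^2)$ density. Under $(\theta^*,f_0)$, the density of an observation at $(y,j)$ is at least
$$c\int_{-1/2}^{1/2}\phi(y-u)\,du\ge c\,\phi(y).$$
For compactly supported integrable $g$,
$$\int\frac{(g*\phi)^2}{\phi}=\iint e^{uu'/\sigma^2}g(u)g(u')\,du\,du'=\sum_{l\ge0}\frac{(\int u^lg)^2}{l!\,\sigma^{2l}}.$$
Hence the $\chi^2$ divergence for one observation, between $(\theta,f_0(1+v))$ and $(\theta^*,f_0)$, is at most $C$ times
$$\sum_{j,l}\frac{\{\mu_{jl}(\theta,f_0(1+v))-\mu_{jl}(\theta^*,f_0)\}^2}{l!\,\sigma^{2l}}.\tag{A.10}$$
If (A.10) were at most $1/n$ for some $v\in\mathcal V$, the two sample distributions would have bounded $\chi^2$ divergence. The two-point argument would then give $R_n\ge c\delta$. So (A.10) exceeds $1/n$ throughout $\mathcal V$.

Separate the point from the convex set in the Hilbert space defined by (A.10). We obtain real entire functions $A_j(z)=\sum_la_{jl}z^l$, with $\sum_{j,l}a_{jl}^2\,l!\,\sigma^{2l}=1$, such that $F=\sum_jA_j\pi_j(q)$ satisfies
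$$\sum_j\int A_j\{\pi_j(q+\delta)-\pi_j(q)\}f_0\ge n^{-1/2}+\sup_{v\in\mathcal V}\Big|\int vFf_0\Big|.$$
Subtract the constant $\int Ff_0$ from every $A_j$. Neither side changes, and now $\int Ff_0=0$.

The left side is at most $C\delta\max_j\sup_{[-b,b]}|A_j|$. Rescale the $A_j$ so that this maximum equals 1. Then
$$|a_{j0}|\le1,\qquad|a_{jl}|\le C\delta\sqrt n\,\sigma^{-l}(l!)^{-1/2}\quad(l\ge1),\tag{A.11}$$
and, for every real polynomial $v$,
$$\Big|\int vFf_0\Big|\le C\delta\max_{i\le k}\sup_{[-b,b]}|v^{(i)}|.\tag{A.12}$$

Let $P_j/c_j$ be the Taylor polynomial of $A_j$ of degree $N$. By (A.11), its error on $[-b,b]$ is at most
$$C\delta\sqrt n\,(CN^{-1/6})^N=\delta n^{-1/6+o(1)}\le\delta.$$
This gives the first part of (A.9), and also $|F-G/\Lambda(q)|\le\delta$ on $[-b,b]$. The third part of (A.9) follows directly from (A.11).

For the second part, let $v$ be the Taylor polynomial of $G$ of degree $N^2$, and put $s=\sup_{[-b,b]}|v|$. Since $|G|\le(Cr)^N$ on $|z|\le10r$, we have $|G-v|\le(Cr)^N10^{-N^2}\le\delta$ on $[-b,b]$. By (A.12), Markov's inequality, and $\Lambda\ge c_0$,
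$$\int v^2f_0/\Lambda(q)\le CN^{4k}\delta s.$$
Markov's inequality also shows that $|v|\ge s/2$ on a subinterval of $[-b,b]$ of length $b/(2N^4)$. On the middle half of that subinterval, $1-u^2/b^2\ge1/(8N^4)$, and so $f_0/\Lambda(q)\ge C^{-N}$ by (A.1). The integral is therefore at least $C^{-N}s^2$. It follows that $s\le C^N\delta$. ∎

*Proof of Theorem 1 and the lower bound in Theorem 4.* Put $\rho=\log N/\log r$. Then $\rho=d$ in the normal case, and $\rho\sim\log\log n/\log\log\log n$ in the lognormal case. Also, $N\log r$ is of exact order $L/\rho$.

Fix a small $\eta>0$, and set
$$\gamma=\frac{(1+\eta)K}{2K+\rho-2}<\frac12,\qquad\delta=n^{-\gamma}.$$
It suffices to show that $R_n\ge c\delta$ for all large $n$. Suppose that this fails along a subsequence. Take the polynomials of Lemma 2, and put $M=\max_j\|P_j\|_r\ge c$.

Some of the $P_j$ may be much smaller than others, so we first isolate a dominant group. Let $\omega=(\log r)^{1/(2K)}\to\infty$. One of the $K$ numbers $\log(M/\|P_j\|_r)\in[0,\infty]$ is zero. Hence one of the $K$ intervals $(N\omega^{2i},N\omega^{2i+2}]$, $0\le i<K$, contains none of them. For this $i$ put
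$$S=\{j:\log(M/\|P_j\|_r)\le N\omega^{2i}\},\qquad t=r\exp(-\omega^{2i+1})\ge2.$$

Apply Lemma 1 to $S$ with $T=\sqrt N$. Since $N\omega^{2i}=o(L)$, (A.9) gives
$$\log(\|P_j\|_T/\|P_j\|_r)\le\{\tfrac12-\gamma+o(1)\}L\qquad(j\in S).$$
Because $\log(T/r)=(\rho/2-1)\log r$, it follows that
$$\nu\log r\le K\{1-2\gamma+o(1)\}L/(\rho-2).\tag{A.13}$$

By (A.4), the terms of $G$ indexed by $S$ have a sum whose $t$-norm is at least $MC^{-N}(t/r)^\nu$. This is at least $MC^{-N}\exp(-KN\omega^{2i+1})$. The remaining terms have $t$-norm at most $MC^N\exp(-N\omega^{2i+2})$, which is negligible in comparison. Thus the full sum satisfies
$$\|G\|_t\ge MC^{-N}(t/r)^\nu,\qquad\|G\|_r\le MC^N.$$

The mean slope of $\log\|G\|_s$ against $\log s$ over $t\le s\le r$ is therefore at most $\nu+CN/\omega$. By convexity, the same bound holds over $1\le s\le t$. Hence
$$\log\|G\|_1\ge-CN-(\nu+CN/\omega)\log r=-\nu\log r-o(L/\rho).$$
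But $\log\|G\|_1\le-\gamma L+CN$ by (A.9). Together with (A.13), this gives $\gamma(2K+\rho-2)\le K+o(1)$, contradicting the choice of $\gamma$. ∎

*Proof of Theorem 3.* Take $b=r$ and $\delta=e^{-C_1N}$, and suppose that $R_n<c\delta$. With the polynomials of Lemma 2, fact 2 gives
$$M=\max_j\|P_j\|_r\ge2^{-N}\max_j\|P_j\|_{2r}\ge c\,2^{-N}.$$
Apply (A.4) to the nonzero $P_j$, with $t=r$, to get $\|G\|_r\ge C^{-N}M$.

Let $g(z)=G(rz)$. Then $\|g\|_3\ge\|G\|_r$, and $\|g\|_9\le C^NM$ by (A.1) and fact 2. By convexity,
$$\sup_{[-r,r]}|G|=\|g\|_1\ge\|g\|_3^2/\|g\|_9\ge C^{-N}.$$
This contradicts (A.9) if $C_1$ is large enough. ∎

### A.4 Proofs of Theorem 2 and the Upper Bound in Theorem 4

We begin with facts that hold for every version of (2.2). Since $\sum_j1(D=j)=1$, we have $E|\hat\mu-\mu(\theta,f)|_*^2\le2/n$. Thus
$$\Delta:=|\mu(\hat\theta,\hat f)-\mu(\theta,f)|_*\quad\text{satisfies}\quad E\Delta\le4n^{-1/2}.\tag{A.14}$$
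We shall bound $\varepsilon=|\hat\theta-\theta|$ deterministically in terms of $\Delta$, and may assume $\varepsilon>0$.

Write $\hat q=p_{\hat\theta}\circ\xi=q+\varepsilon\ell$, where $\xi$ is the identity if $U=X$. As a polynomial in $X$, $\ell$ has a unit coefficient vector. By (A.3), $|\ell|\ge c$ with $\hat f$-probability at least $3/4$.

For finitely many entire functions $A_j(u)=\sum_la_{jl}u^l$, termwise integration gives
$$\Big|\int\sum_jA_je^{j\hat q}\frac{\hat f}{\Lambda(\hat q)}-\int\sum_jA_je^{jq}\frac f{\Lambda(q)}\Big|\le\Delta\sum_{j,l}\frac{|a_{jl}|s_l}{c_j}.\tag{A.15}$$
Here $\Lambda(q)$ and $\Lambda(\hat q)$ are bounded above and away from zero. The $A_j$ may depend on both $\theta$ and $\hat\theta$.

Finally,
$$\Delta\text{ is bounded away from zero whenever }\varepsilon\text{ is.}\tag{A.16}$$
Otherwise, take a sequence along which $\Delta\to0$, the two parameters converge to distinct limits, and the two bounded densities converge weakly. The limits have the same moments $\mu_{jl}$, so $\pi_j(q)f=\pi_j(\hat q)\hat f$ almost everywhere for $j=0,1$. Taking ratios gives $q=\hat q$ on a set of positive measure. The limiting parameters are then equal, a contradiction.

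Now return to the normal and lognormal cases. The addition formula for Hermite polynomials gives
$$E\{H_l(Y)^2\mid U=u\}=\sum_i\binom li^2i!\,\sigma^{2i}u^{2l-2i}\le l!\,(1+\sigma^2)^l,$$
so that $s_l^2\le C^ll!$.

*Step 1: a form with small bias.* Choose real polynomials $P_0,\dots,P_{K-1}$ of degree at most $N$, not all zero, such that $G=\sum_jP_je^{jq}$ vanishes to order at least $KN$ at 0. This is possible because there are $K(N+1)$ coefficients. Normalize so that $\max_j\|P_j\|_r=\|P_i\|_r=1$. By (A.1) and Schwarz's lemma,
$$\|G\|_r+\|\dot G\|_r\le C^N,\qquad\|G\|_4\le C^Nr^{-KN}.\tag{A.17}$$

*Step 2: the form is sensitive to $\theta$.* For fixed $0<\lambda<1/3$,
$$\|G\|_{\lambda r}\le C^N(3\lambda)^{KN},\qquad\|P_ie^{iq}\|_{\lambda r}\ge C^{-N}\lambda^N,$$
with $C$ independent of $\lambda$. (Here $i$ is the index chosen in Step 1.) Since $K\ge2$, a small fixed $\lambda$ makes the first bound at most half the second. Hence $\|P_j\|_r\ge C^{-N}$ for some $j\ne i$.

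Now (A.5) and (A.17) give $\|\dot G\|_4\ge C^{-N}$. By convexity,
$$\|\dot G\|_1\ge\|\dot G\|_4^2/\|\dot G\|_{16}\ge C^{-N}.$$
On $[-1,1]$, $\dot G$ differs from its Taylor polynomial of degree $N$ by at most $C^Nr^{-N}$. Since $r\to\infty$, (A.3) shows that $|\dot G|\ge C^{-N}$ with $\hat f$-probability at least $3/4$. Therefore
$$\int(\ell\dot G)^2\hat f/\Lambda(\hat q)\ge C^{-N}.$$

*Step 3: a multiplier of low degree.* Let $w$ be the Taylor polynomial of $\ell\dot G$ of degree $N'=\lfloor C_1N/\log r\rfloor$. Since $\|\ell\dot G\|_r\le C^N$, its error on $[-1,1]$ is at most $C^Ne^{-C_1N/2}$, with $C$ independent of $C_1$. For a sufficiently large fixed $C_1$,
$$\int w\ell\dot G\,\hat f/\Lambda(\hat q)\ge C^{-N}.\tag{A.18}$$

Use $A_j=wP_j$ in (A.15). These polynomials have degree at most $N+N'\le2N$, and $|a_{jl}|\le C^Nr^{-l}$ by Cauchy's estimate. So the right side of (A.15) is at most $C^N\Delta V_N$, where
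$$V_N=(N^{1/2}/r)^{N+C_1N/\log r}.$$
For large $N$, the sequence $V_N$ is nondecreasing and at least 1.

On $[-1,1]$, Taylor's theorem gives
$$\sum_jA_je^{j\hat q}=wG+\varepsilon w\ell\dot G+O(C^N\varepsilon^2).$$
By (A.17) and (A.18), there are constants $C_0>1$ and $N_0$ such that
$$\varepsilon\le C_0^N(\varepsilon^2+r_N^{-KN}+\Delta V_N)\qquad\text{for all }N\ge N_0.\tag{A.19}$$

*Step 4: removing the quadratic term.* We claim that, for all large $N$,
$$\varepsilon\le C^N(r_N^{-KN}+\Delta V_N).\tag{A.20}$$
This is immediate if $2\varepsilon\le C_0^{-N}$. It follows from (A.16) if $\varepsilon$ exceeds a small fixed constant.

In the remaining case there is a large integer $M<N$ with $C_0^{-M-1}<2\varepsilon\le C_0^{-M}$. Applying (A.19) at $M$ gives
$$\varepsilon\le2C_0^Mr_M^{-KM}+2C_0^M\Delta V_M.$$
Since $r_M\to\infty$, the first term is at most $C_0^{-M-1}/4<\varepsilon/2$. Hence $\varepsilon\le4C_0^N\Delta V_N$, which proves (A.20).

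*Step 5: choice of $N$.* Take the largest $N$ with $r^{KN}V_N\le\sqrt n$, and put $\rho=\log N/\log r$. Then
$$(2K+\rho-2)N\log r\sim\log n,\qquad\log N\sim\log\log n.$$
By (A.14) and (A.20),
$$E\varepsilon\le5C^Nr^{-KN}=n^{-\{1+o(1)\}K/(2K+\rho-2)}.$$
Substituting $\rho=d$ proves Theorem 2. Substituting $\rho\sim\log\log n/\log\log\log n$ completes the proof of Theorem 4. ∎

### A.5 Proof of Theorem 5

Here $U=X$, $q=p_\theta$, and $s_l\le C^l$. In (A.15) take $A_0=-\ell e^q$ and $A_1=\ell$. These entire functions are uniformly bounded on each fixed disc, so the right side is at most $C\Delta$. The second integral on the left vanishes. The first is
$$\int\ell e^q(e^{\varepsilon\ell}-1)\hat f/\Lambda(\hat q)\ge c\varepsilon\int\ell^2\hat f\ge c\varepsilon.$$
Thus $\varepsilon\le C\Delta$, and (A.14) finishes the proof. ∎

### A.6 Proof of Theorem 6

Again $U=X$ and $q=p_\theta$. We first check that $s_l\le C^{l^2}$. For multiplicative errors this follows from $EZ^l\ge(EZ)^l$. For additive errors, $H_l(y)=\sum_j\binom lj\alpha_jy^{l-j}$, where $\alpha_0=1$ and
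$$\alpha_l=-\sum_{j<l}\binom lj\alpha_jEZ^{l-j}.$$
Induction gives $|\alpha_l|\le(2C)^{l^2}$, and the bound on $s_l$ follows.

Let $m$ be a large even integer, and put $\psi(t)=\prod_{j=0}^m(t-j)$. We use Hermite's explicit forms (see Mahler 1932). For $0\le j\le m$, define real polynomials $Q_j$ of degree less than $m$ by
$$Q_j(\eta)e^{j\eta}=m^{m^2}\operatorname*{Res}_{t=j}\frac{e^{\eta t}}{\psi(t)^m}.$$
Put $G(\eta)=\sum_jQ_j(\eta)e^{j\eta}$ and $\dot G(\eta)=\sum_jjQ_j(\eta)e^{j\eta}$. The estimates below are uniform for $\eta$ in a fixed compact interval.

On $|t-j|=\frac12$ we have $|\psi(t)|\ge2^{-m-1}j!\,(m-j)!\ge(m/C)^m$. So the coefficients of $Q_j$ are at most $C^{m^2}$ in modulus. Integrating over $|t|=m^2$, where $|\psi(t)|\ge(m^2/2)^m$, gives
$$|G(\eta)|\le C^{m^2}m^{-m^2}.\tag{A.21}$$

We next show that
$$-\dot G(\eta)\ge C^{-m^2}.\tag{A.22}$$
For $a=\frac12,\frac32,\dots,m-\frac12$, put
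$$I_a(\eta)=\frac{m^{m^2}}{2\pi}\int_{-\infty}^\infty\frac{e^{\eta(a+\mathrm iy)}}{\psi(a+\mathrm iy)^m}\,dy.$$
Close the contour to the right when $\eta\le0$, and to the left when $\eta>0$. Summing over $a$ gives
$$\dot G(\eta)=mG(\eta)1(\eta>0)-\sum_aI_a(\eta).$$

Let $\Gamma_0,\dots,\Gamma_m$ be independent gamma variables with shape $m$ and scale 1, and let $g_a$ be the density of $\sum_j\Gamma_j/(a-j)$. Since $\psi(a+\mathrm iy)=\psi(a)\prod_j\{1+\mathrm iy/(a-j)\}$, Fourier inversion gives
$$I_a(\eta)=m^{m^2}e^{a\eta}\psi(a)^{-m}g_a(\eta).$$
Because $m$ is even, every $I_a$ is nonnegative. It is therefore enough to bound $I_{1/2}$ from below.

We have $|\psi(\frac12)|\le m^m$. Put $T=\sum_{j\ge1}\Gamma_j/(j-\frac12)$. Then $T\ge2\Gamma_1$ and $ET\le2m^2$, so $P(m\le T\le8m^2)\ge\frac12$ for large $m$. On this event, the density of $2\Gamma_0$ at $\eta+T$ is at least $C^{-m^2}$. Thus $g_{1/2}(\eta)\ge C^{-m^2}$. Together with (A.21), this proves (A.22).

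In (A.15) take $A_j=-\ell\,Q_j(q)$ for $0\le j\le m$. These polynomials have degree at most $dm$ and coefficients at most $C^{m^2}$ in modulus. The bounds on $s_l$ and $c_j$ make the right side at most $C^{m^2}\Delta$. On $J$,
$$\sum_jA_je^{j\hat q}=-\ell\,G(q)-\varepsilon\ell^2\dot G(q)+O(C^{m^2}\varepsilon^2).$$
By (A.21) and (A.22), for some $C_0>1$ and all large even $m$,
$$\varepsilon\le C_0^{m^2}(\varepsilon^2+m^{-m^2}+\Delta).$$

Remove the quadratic term as in Step 4. In the intermediate case, use the even integer $M<m$ with $C_0^{-(M+2)^2}<2\varepsilon\le C_0^{-M^2}$, noting that $2C_0^{M^2}M^{-M^2}\le\varepsilon/2$ for large $M$. The result is
$$\varepsilon\le C^{m^2}(m^{-m^2}+\Delta).$$
Take the least even $m$ with $m^{m^2}\ge\sqrt n$. Then $m^2=O(\log n/\log\log n)$, and (A.14) completes the proof. ∎
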